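\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\calT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Exact Information Theoretic Limits for One-Bit Compressed Sensing with Regular and Graph-Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
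\maketitle

\begin{abstract}
We determine the sample complexity of one-bit compressed sensing, including its leading constant, when the random design matrix can be chosen freely but must be fixed in advance. If $s\to\infty$ and $d/s\to\infty$, then recovering an arbitrary $s$-sparse direction in $\real^d$ to within an angle $\theta$ takes $(1+o(1))\cos^2\theta\,\log_2\binom ds$ signs. An encoder that sees the signal needs the same number of bits. Hence adaptivity, finer quantization and nonlinear encoding save nothing to first order, while Gaussian matrices lose a factor of order $1/\theta$. Our decoder runs in time polynomial in $s$ and $\log d$, tolerates a small constant level of additive noise, and operates at channel capacity when bits are flipped at random. The lower bound holds for every structured sparsity model. We match it, in explicit parameter ranges, for block sparsity and for graph-structured sparsity.
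\end{abstract}

\section{Introduction}

A sparse signal has a short description, and compressed sensing tries to acquire it at a cost close to the length of that description. In one-bit compressed sensing \cite{BB08}, the two quantities can be compared directly because both are counted in bits. One observes $\by=\sign(\bX\bbeta^*)$ for a design matrix $\bX\in\real^{n\times d}$, and estimates the direction of the $s$-sparse vector $\bbeta^*$ to within an angle $\theta$.

Most of the theory concerns Gaussian matrices. Jacques et al.\ \cite{JLBB13} showed that $O(\frac s\theta\log\frac d\theta)$ Gaussian rows suffice for all signals at once, and that every matrix needs order $s/\theta$ rows for small $\theta$. Plan and Vershynin \cite{PV13} gave an efficient and robust estimator, and Matsumoto and Mazumdar \cite{MM22} reached the rate $s/\theta$ efficiently, up to logarithms. Recent work treats approximately sparse signals \cite{CM26,CMY26} and general priors \cite{MWL26}, up to constant or logarithmic factors. Sharp constants are known for Gaussian matrices in some settings where the distribution of the non-zero entries is given \cite{LBM20,SC17}.

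Other designs locate the support first and estimate the magnitudes afterwards \cite{ABK17,FGM19,GNJN13}. For a fixed signal, $O(s\log d)$ signs reveal the support \cite{HB11}. Li \cite{Li16} obtained the explicit count of about $12.3\,s\log d$ from heavy-tailed entries, and Nakos \cite{Nak17} gave decoders with sublinear running time. So it is known that $1/\theta$ need not multiply $\log d$. To our knowledge, the least possible number of signs has not been determined, and quantized compressed sensing is commonly regarded as an inefficient form of compression \cite{GFR08}.

For structured signals, Baraniuk et al.\ \cite{BCDH10} restricted the support to a family $\M$, and Hegde et al.\ \cite{HIS15} described many such families by weighted graphs. Barik and Honorio \cite{BH18} proved one-bit lower bounds for a particular family of weighted graphs, using Fano's inequality and the fact that a sign carries a bounded amount of information. They left upper bounds for structured models open.

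We show that a non-adaptive sign can be made to carry a full bit of useful information. For regular sparsity, the optimal number of measurements is
\begin{equation}\label{eq:main}
(1+o(1))\cos^2\theta\,\log_2\binom ds ,
\end{equation}
and no encoding of the signal into bits, by any method, is shorter to first order. This follows from a lower bound and an upper bound that apply to every sparsity model. Table~\ref{tab} lists cases in which they meet.

\begin{table}[h]
\centering\small
\caption{Sample complexity of noiseless one-bit compressed sensing with the best design. The notation and full hypotheses are in Sections~\ref{sec:wgm}--\ref{sec:ex}. The last row concerns signals that are non-zero on their whole model support.}\label{tab}
\begin{tabular}{lll}
\toprule
Sparsity structure & Number of signs & Regime ($s,K\to\infty$)\\
\midrule
Regular & $\sim\cos^2\theta\,\log_2\binom ds$ & $\theta\log\frac ds\to\infty$\\[2pt]
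Block & $\sim\cos^2\theta\,\log_2\binom NK$ & $J=o(\theta\log\frac NK)$\\[2pt]
Binary tree & $\Theta(s/\theta)$ & $\theta\le1/20$\\[2pt]
Weighted graphs of \cite{BH18} & $\sim\cos^2\theta\; s\log_2\Delta$ & $s+g\log\frac{ed}g=o(\theta s\log\Delta)$\\[2pt]
Any unweighted graph & $\sim\log_2|\M|$ & $s+g\log\frac{ed}g=o(\theta\log|\M|)$, $\theta\to0$\\
\bottomrule
\end{tabular}
\end{table}

Gaussian signs are wasteful because a rough estimate of the signal already predicts most of them. Our design groups its rows into short \emph{packets}. Heavy-tailed weights let one non-zero coordinate dominate each packet, so that the signs spell out a coded piece of that coordinate's name. All coordinates that matter win a nearly fair share of the packets, whatever their magnitudes. A repeated win is not wasted, because it delivers a new piece.

The ingredients have precedents. Heavy-tailed one-bit designs appear in \cite{Li16}. Choosing a winner by random clocks is min-wise sampling \cite{Bro97,Coh97}, and decoding the strongest of several colliding packets is the capture effect in random access \cite{Rob75}. Tagged Reed--Solomon symbols are used for group testing in \cite{GW23}. Our contribution is a combination that loses only a vanishing fraction of the bits, together with the matching lower bound.

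Section~\ref{sec:prob} sets up the problem and Section~\ref{sec:wgm} recalls the weighted graph model. Section~\ref{sec:main} states the theorems, Section~\ref{sec:ex} applies them, and Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:end} discusses what remains open.

\section{Problem Description}\label{sec:prob}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\angle(\bu,\bv)$ for the angle between two vectors, and $\log$ for the natural logarithm. The vector $\bbeta_T$ agrees with $\bbeta$ on $T$ and vanishes elsewhere. We call $\|\bbeta_T\|^2$ the \emph{energy} of $T$.

A \emph{model} is a non-empty family $\M$ of $s$-element subsets of $[d]=\{1,\dots,d\}$. Let $\M^\downarrow$ consist of all subsets of its members. A \emph{signal} of the model is a unit vector whose support lies in $\M^\downarrow$. For $L\ge0$, put
\[
Z(L)=\sum_{T\in\M^\downarrow}2^{-L|T|}.
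\]
This function is decreasing, and $1\le Z(L)\le 2^s|\M|$.

\subsection{Observation Model}

A \emph{design} is a random matrix $\bX$, independent of the signal and the noise, whose rows satisfy $\E(\bX_{i.}\bbeta)^2\le\|\bbeta\|^2$ for all $\bbeta$. We observe $\bX$ and
\[
y_i=z_i\sign(\bX_{i.}\bbeta^*+e_i),\qquad i=1,\dots,n,
\]
where $\sign(0)=1$. The additive noise $e_i$ is $\mathcal N(0,\sigma^2)$. The flip $z_i\in\{\pm1\}$ equals $-1$ with probability $q<1/2$. All of these variables are independent. The capacity of the flip channel is
\[
c_q=1+q\log_2q+(1-q)\log_2(1-q).
\]
The \emph{noiseless} case is $\sigma=q=0$, where $c_0=1$.

\subsection{Problem Setting}

\begin{definition}[Signal Recovery]
Let $0<\theta<\pi/2$. A design and a decoder $\hat\bbeta(\bX,\by)$ \emph{recover $\M$ to angle $\theta$ with probability $P$} if $\prob(\angle(\hat\bbeta,\bbeta^*)\le\theta)\ge P$ for each signal $\bbeta^*$. We denote by $n^*(\M,\theta)$ the least number of rows for which this is possible in the noiseless case with $P=1/2$.
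\end{definition}

The Euclidean error between directions used in \cite{BH18} is $\epsilon=2\sin(\theta/2)$. Our asymptotic formulas are the same for every fixed $P\in(0,1)$.

Our lower bound covers a larger class of methods. A \emph{general scheme} sends $n$ bits through the flip channel. Each bit may be any function of the signal, the bits received so far, and a random seed that is shared with the decoder. This includes adaptive measurements, multi-bit quantizers, and direct compression of the signal.

\section{Weighted Graph Model (WGM)}\label{sec:wgm}

\begin{definition}[\cite{HIS15}]
Let $G$ be a graph on $[d]$ with positive integer edge weights. The $(G,s,g,B)$-WGM consists of the vertex sets of forests in $G$ with $s$ vertices, $g$ components and total weight at most $B$.
\end{definition}

We use two special cases. The model is \emph{unweighted} if all weights equal one and $B\ge s-g$. It then consists of the $s$-sets that induce at most $g$ components.

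The \emph{circulant} model is the construction used in \cite{BH18}, without its optional cross edges. The vertices form $g$ cycles of length $d/g$. Let $\rho$ be even, and let $s/g$ and $B/(s-g)$ be positive integers. For each $w\le B/(s-g)$, edges of weight $w$ join every vertex to those that are more than $(w-1)\rho/2$ and at most $w\rho/2$ steps ahead of it. The longest edge spans
\[
\Delta=\frac{\rho B}{2(s-g)}
\]
steps. We assume that $d>\Delta s$.

\section{Main Results}\label{sec:main}

\subsection{Necessary Number of Samples}

\begin{theorem}[Every Model, Every Scheme]\label{thm:lower}
For all $\eta\in(0,1)$ and $q\in[0,1/2)$ there is a constant $C$ with the following property. If a general scheme recovers a model $\M$ to angle $\theta$ with probability $\eta$, then
\[
c_q\,n\ \ge\ (\cos^2\theta-\eta)\log_2|\M|-Cs .
\]
This holds even if the scheme only handles signals whose support belongs to $\M$ and whose non-zero entries are at least $(s+\log|\M|)^{-1/2}$.
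\end{theorem}

\subsection{Sufficient Number of Samples}

\begin{theorem}[Noiseless Case]\label{thm:upper}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. For every model with $s\ge C$, every $\theta$ and every $L\ge0$, some design with
\[
n\ \le\ (\cos^2\theta+\eta)\,sL+C\,\frac{s+\log Z(L)}{\theta}
\]
rows recovers the model to angle $\theta$ with probability $1-\eta$.
\end{theorem}

\begin{theorem}[Noisy Case]\label{thm:noisy}
For all $\eta$, $\theta$ and $q$ there are constants $C,\delta>0$ with the following property. For every model with $s\ge C$ and every $L\ge0$, some design with
\[
c_q\,n\ \le\ (\cos^2\theta+\eta)\,sL+C\,(s+\log Z(L))
\]
recovers the model to angle $\theta$ with probability $1-\eta$ whenever $\sigma\le\delta$.
\end{theorem}

Fix $\theta$ and take $L=s^{-1}\log_2|\M|$. Then these bounds meet Theorem~\ref{thm:lower}, including the leading constant, whenever $s\to\infty$ and $s+\log Z(L)=o(\log|\M|)$.

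On graphs, the condition on $Z$ can be dropped if the signal is non-zero on its whole model support. In the next theorem, the parameter $\beta_{\min}$ affects the entries of the matrix but not the number of rows.

\begin{theorem}[Every Unweighted Graph]\label{thm:graph}
For every $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $\M$ be an unweighted graph model with $s\ge C$, and let $\beta_{\min}>0$. For every $\theta$ there is a design with
\[
n\ \le\ (1+\eta)\log_2|\M|+C\,\frac{s+g\log(ed/g)}{\theta}
\]
rows that, in the noiseless case, recovers to angle $\theta$ with probability $1-\eta$ each signal whose support belongs to $\M$ and whose non-zero entries have magnitude at least $\beta_{\min}$.
\end{theorem}

For $\beta_{\min}\le(s+\log|\M|)^{-1/2}$, Theorems~\ref{thm:lower} and~\ref{thm:graph} give the last row of Table~\ref{tab}.

\section{Specific Examples}\label{sec:ex}

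In the asymptotic statements below, $\theta$ may vary but stays bounded away from $\pi/2$.

\subsection{Regular $s$-sparsity model}

\begin{corollary}\label{cor:reg}
Let $\M$ consist of all $s$-subsets of $[d]$.
\begin{enumerate}
\item If $s\to\infty$ and $\theta\log(d/s)\to\infty$, then $n^*(\M,\theta)$ is given by \eqref{eq:main}.
\item For all sufficiently large $s$ and all $\theta\le1/20$, we have $n^*(\M,\theta)=\Theta(\log\binom ds+s/\theta)$.
\item Theorems~\ref{thm:upper} and~\ref{thm:noisy} hold with $sL$ replaced by $\log_2\binom ds$ and without the term $\log Z(L)$. Given a lookup table prepared with the matrix, the decoder uses at most $Cs^2/\theta+Cs(\log d+1/\theta)^C$ operations. Theorem~\ref{thm:noisy} then also covers unit vectors within distance $\delta$ of an $s$-sparse vector.
\item If $\theta\le1/20$, $s\ge2$ and $d/s$ is sufficiently large, then an i.i.d.\ Gaussian design needs $\Omega(\frac s\theta\log\frac ds)$ rows to succeed with probability $1/2$, with any decoder.
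\end{enumerate}
\end{corollary}

By part 2, formula \eqref{eq:main} fails once $\theta\log(d/s)\to0$ with $d/s\to\infty$. So the range in part 1 is essentially the largest possible.

\subsection{Block sparsity model}

\begin{corollary}\label{cor:block}
Let the supports be the unions of $K$ out of $N$ disjoint blocks of size $J$. If $K\to\infty$ and $J=o(\theta\log(N/K))$, then $n^*(\M,\theta)=(1+o(1))\cos^2\theta\,\log_2\binom NK$.
\end{corollary}

\subsection{Tree-structured and circulant models}

\begin{corollary}\label{cor:wgm}
Let $s\to\infty$.
\begin{enumerate}
\item For the rooted $s$-vertex subtrees of a binary tree and $\theta\le1/20$, we have $n^*(\M,\theta)=\Theta(s/\theta)$.
\item For the circulant model with $s+g\log(ed/g)=o(\theta s\log\Delta)$, we have $n^*(\M,\theta)=(1+o(1))\cos^2\theta\; s\log_2\Delta$.
\end{enumerate}
\end{corollary}

\section{Proof of Main Results}\label{sec:proof}

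The argument has three parts.
\begin{enumerate}
\item We build an ensemble of signals that puts little mass near any one direction. This gives the lower bound.
\item We construct the packets, which reduce the possible supports to a short list.
\item We add a small number of Gaussian rows, which select from the list and estimate the magnitudes.
\end{enumerate}
Since $\eta$ is arbitrary, we assume $\eta\le1/20$ and prove each statement with $O(\eta)$ in place of $\eta$. The notation $O(\cdot)$ hides absolute constants. The letter $C$ denotes sufficiently large constants that depend only on $\eta$ and $q$. We write $\bbeta$ for the true signal.

\subsection{Restricted Ensemble}

We give each coordinate an energy that grows with how surprising its presence is.

\begin{lemma}\label{lem:ens}
Every model has a random signal $\bbeta$, of the kind described at the end of Theorem~\ref{thm:lower}, and an event $\mathcal G$ of probability at least $1-\eta$ determined by $\bbeta$, such that for every unit vector $\bu$,
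\[
\prob\big(\mathcal G,\ \angle(\bu,\bbeta)\le\theta\big)\le e^{3s/\eta^2}\,|\M|^{2\eta-\cos^2\theta}.
\]
\end{lemma}

\begin{proof}
Let $S$ be uniform on $\M$. Put $H=\log|\M|$ and $\pi_j=\prob(j\in S\mid S\cap[j-1])$. The chain rule gives
\[
H=\sum_{j\in S}\log\frac1{\pi_j}+R,\qquad\text{where } R=\sum_{j\notin S}\log\frac1{1-\pi_j}\ge0 .
\]
Since $(1-x)\log\frac1{1-x}\le x$, we have $\E R\le\sum_j\E\pi_j=s$. Hence $\mathcal G=\{R\le s/\eta\}$ has probability at least $1-\eta$. Define a unit vector supported on $S$ by
\[
\beta_j=\Big(\frac{\log(1/\pi_j)+1+R/s}{H+s}\Big)^{1/2},\qquad j\in S.
\]

Fix $\bu$ and let $A=\{j:u_j^2>\eta^2/s\}$, so that $|A|\le s/\eta^2$. We have
\[
\langle\bu,\bbeta\rangle\le\|\bbeta_A\|+\|\bu_{S\setminus A}\|\le\|\bbeta_A\|+\eta .
\]
Thus $\angle(\bu,\bbeta)\le\theta$ implies $\|\bbeta_A\|^2\ge\cos^2\theta-2\eta$. On $\mathcal G$, this implies
\[
\sum_{j\in A\cap S}\log\frac1{\pi_j}\ \ge\ (\cos^2\theta-2\eta)H-s-s/\eta .
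\]
Now reveal the coordinates in order. The factor contributed by $j\in A$ to $\prod_{j\in A\cap S}\pi_j^{-1}$ has conditional mean at most $1+(1-\pi_j)\le2$. The product therefore has mean at most $2^{|A|}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Bound on the Inference Error: Proof of Theorem~\ref{thm:lower}}

Suppose that the scheme succeeds with probability $3\eta$. Draw $\bbeta$ from Lemma~\ref{lem:ens}, and fix a seed for which the average success probability is at least $3\eta$. The estimate is now a function of $\by$.

Call a flip pattern typical if its probability is at most $2^{-n(1-c_q)+C\sqrt n}$. By Chebyshev's inequality, the pattern is typical with probability at least $1-\eta$. Given $\bbeta$, each received word arises from at most one pattern. Summing over the $2^n$ received words gives
\[
3\eta\ \le\ 2\eta+2^{nc_q+C\sqrt n}\;e^{3s/\eta^2}\,|\M|^{2\eta-\cos^2\theta}.
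\]
Take logarithms, and bound $C\sqrt n$ by $\eta nc_q$ plus a constant. \qed

\subsection{Locating the Support}

The next lemma is the main construction. The parameter $p$ is the fraction of coordinates that the design looks at. Taking $r<1$ gives a cheaper design that is only required to find large entries.

\begin{lemma}\label{lem:sketch}
Let $p,r\in[\eta,1]$, $L\ge C$, $L^{-3}\le\zeta\le\eta$ and $0<\alpha\le\zeta^6$. Assume that $s\ge\zeta^{-4}$ or that $p=r=1$. There is a design with at most $(1+O(\eta))\,prsL/c_q$ rows, and a number $\delta>0$ depending only on $\eta,q,\zeta,\alpha$, with the following properties.
\begin{enumerate}
\item Each coordinate $j$ is \emph{kept} with probability $p$. It has a \emph{label} $h(j)$, uniform on a set of at least $2^{L+1}s$ elements. The triples formed by the column, the label and the decision to keep are independent across coordinates.
\item From $\by$ alone, a randomized decoder computes a list $\Lambda$ of at most $2s$ labels in time $sL^C$.
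\item Let $\bbeta$ be a unit vector, and let $S\subseteq\supp\bbeta$ satisfy $|S|\le s$ and $\|\bbeta_{S^c}\|\le\delta$. Let $\sigma\le\delta$ and put $a_i=(\sqrt s\,|\beta_i|)^\alpha$. Then every $j\in S$ with $a_j\ge(1-\eta)/r$ satisfies
\[
\prob\big(h(j)\notin\Lambda\mid j\text{ is kept}\big)=O(\zeta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $q=0$, let the decoder itself flip the bits, with a probability small enough that the capacity is at least $1-\eta$. We may therefore assume $q>0$.

\paragraph{Parameters.} Set
\[
m=\max\{1,\lfloor\zeta^4s\rfloor\},\quad \nu=\frac sm,\quad b=\lceil C\log_2L\rceil,\quad \ell=\Big\lceil\frac Lb\Big\rceil+1,\quad M=\lceil(1+8\eta)pr\nu\ell\rceil .
\]
There will be $m$ buckets, each with $M$ packets. We have $1\le\nu\le2\zeta^{-4}$, $pr\nu\ge1$ and $M\le2\nu\ell$. If $s\ge\zeta^{-4}$, then also $\nu\ge\zeta^{-4}$.

A \emph{tag} is a string of $\lceil5\log_2(1/\zeta)\rceil$ bits. Since $\zeta\ge L^{-3}$, the constant in $b$ can be chosen so that $2^b\ge\max\{M,2\nu\}$ and a tag has at most $\eta b$ bits. The lower bound on $L$ is chosen after this constant. Fix distinct points $x_1,\dots,x_M$ in the field $\mathbb F_{2^b}$.

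\paragraph{The packet code.} At any fixed rate below $c_q$, there are binary codes whose maximal error probability on the flip channel is exponentially small in their length \cite{Gal68}. Use such a code, with symbols $\pm1$ and rate about $(1-\eta)c_q$, to encode a pair consisting of a tag and a field element. Append $\lceil\eta b\rceil$ symbols equal to $+1$. A majority vote on these symbols detects a negation of the whole word.

The resulting words have length $b'$, where $b\le b'\le(1+O(\eta))b/c_q$. From a noisy copy of a word or of its negative, the pair is decoded with error probability exponentially small in $b'$.

Changing at most $\kappa b'$ input symbols multiplies the probability of any output by at most $q^{-\kappa b'}$. So for some $\kappa=\kappa(\eta,q)>0$, the error probability is at most $2^{-\kappa b'}$ even after such a change. We take the constant in $b$ large enough that $2^{-\kappa b'}\le L^{-18}\le\zeta^6$.

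\paragraph{The matrix.} Each coordinate $i$ is kept with probability $p$. It also draws a uniform bucket, a uniform tag, and a uniform polynomial $f_i$ of degree less than $\ell$ over $\mathbb F_{2^b}$. For each $t\le M$, it draws a standard exponential variable $E_{it}$ and a uniform sign $\varepsilon_{it}$. All these choices are independent. The label of $i$ is the pair formed by its bucket and $f_i$. The number of labels is $m2^{b\ell}\ge(s/\nu)2^{L+b}\ge2^{L+1}s$.

A packet consists of $b'$ rows. If $i$ is kept, then in packet $t$ of its own bucket its column equals
\[
\varepsilon_{it}\,\sqrt m\,\min\{1,\zeta^{10}/E_{it}\}^{1/\alpha}\ \times\ \big(\text{the word encoding the tag of $i$ and } f_i(x_t)\big).
\]
All other entries are zero. The entries of any one row are independent and symmetric, with second moment at most one, so this is a design. It has $mMb'\le(1+O(\eta))prsL/c_q$ rows.

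\paragraph{The decoder.} Decode every packet by exhaustive search. Within each bucket, group the packets by their decoded tag. To each group of at least $\ell$ packets, apply the Welch--Berlekamp algorithm \cite{WB86}. This polynomial-time algorithm finds a polynomial of degree less than $\ell$ whenever its agreements with the given values exceed its disagreements by at least $\ell$. If a polynomial is found, add the corresponding label to $\Lambda$. We get $|\Lambda|\le mM/\ell\le2s$, and the time is at most $sL^C$. This proves properties 1 and 2.

\paragraph{One coordinate captures each packet.} Condition on $j$ being kept and on its bucket. Call the kept coordinates of $S$ in this bucket \emph{players}. The expected number of players other than $j$ is at most $\nu$.

Fix a packet $t$. The clock $\tau_i=E_{it}/a_i$ of player $i$ is exponential with rate $a_i$. The player with the smallest clock \emph{wins}. The packet is \emph{spoiled} if its decoded pair differs from the winner's pair. We claim that
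\begin{equation}\label{eq:spoil}
\prob(\text{packet $t$ is spoiled})=O(\zeta^6).
\end{equation}

Except with probability $(\nu+1)\zeta^{10}=O(\zeta^6)$, every player has $E_{it}\ge\zeta^{10}$. In that case, player $i$ contributes a term of magnitude $\nu^{-1/2}(\zeta^{10}/\tau_i)^{1/\alpha}$ to each row of the packet.

Condition on the set of players, and let $a$ be the sum of their rates. The smallest clock $\tau$ has mean $1/a$. Given $\tau$ and the winner, each other difference $\tau_i-\tau$ is exponential with rate $a_i$, so its density is at most $a_i$. Therefore
\[
\E\sum_{i\ne\text{winner}}\Big(\frac\tau{\tau_i}\Big)^{1/\alpha}\le a\,\E\int_0^\infty\Big(1+\frac x\tau\Big)^{-1/\alpha}dx=\frac\alpha{1-\alpha}.
\]
By Markov's inequality, this sum is at most $1/2$ except with probability $4\alpha\le4\zeta^6$.

The winner contributes at least as much as $j$ does. Moreover, $a_j\ge1/2$, and $E_{jt}\le\zeta^{-6}$ except with probability $\zeta^6$. Outside all these exceptional events, the players' total in each row has the sign of the winner's term, and its magnitude is at least
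\[
\omega=\tfrac14\zeta^2(\zeta^{16}/2)^{1/\alpha}.
\]

In each row, the additive noise and the coordinates outside $S$ add a term with second moment at most $2\delta^2$. The probability that this term reaches magnitude $\omega$ in more than $\kappa b'$ rows of the packet is at most $2\delta^2/(\kappa\omega^2)$. Choose $\delta$ to make this at most $\zeta^6$. When this event also fails to occur, the signs entering the flip channel differ from the winner's word, or from its negative, in at most $\kappa b'$ places. The flips are independent of these signs, so the packet code errs with probability at most $\zeta^6$. This proves \eqref{eq:spoil}.

\paragraph{Coordinate $j$ wins often enough.} For $0<\gamma\le1$ and $x\ge0$ we have $x^\gamma\le1-\gamma+\gamma x$. Applying this to $x=s\beta_i^2$ gives
\[
\sum_{i\in S}a_i\le s\qquad\text{and}\qquad\sum_{i\in S}a_i^2\le s .
\]
Given the players, $j$ wins each packet independently with probability $a_j/a$.

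Suppose first that $s\ge\zeta^{-4}$. The mean and the variance of $a-a_j$ are both at most $p\nu$. So $a-a_j\le(1+\eta)p\nu$, except with probability $1/(\eta^2p\nu)\le\zeta$. Since $\eta pr\nu\ge1$, we then have
\[
\frac{a_j}{a}\ \ge\ \frac{1-\eta}{1+(1+\eta)pr\nu}\ \ge\ \frac{1-\eta}{(1+2\eta)pr\nu}.
\]
If instead $s<\zeta^{-4}$, then $p=r=1$ and $a\le s=\nu$, so the final bound holds surely.

By the choice of $M$, the expected number of wins is then at least $(1+3\eta)\ell$. By the Chernoff bound, $j$ wins at least $(1+2\eta)\ell$ packets, except with probability $e^{-\eta^2\ell/3}\le L^{-3}\le\zeta$.

\paragraph{Conclusion.} Another player shares the tag of $j$ with probability at most $\nu\zeta^5\le2\zeta$. By \eqref{eq:spoil}, the expected number of spoiled packets in the bucket is $O(\zeta^2\ell)$. So at most $\eta\ell$ are spoiled, except with probability $O(\zeta)$.

Outside all the exceptional events, the group carrying the tag of $j$ contains at least $(1+\eta)\ell$ correct values of $f_j$ and at most $\eta\ell$ wrong ones. The decoder therefore finds $f_j$.
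\end{proof}

\subsection{Estimating the Magnitudes}

The next lemma uses two standard estimators: the linear estimator of \cite{PV13}, and binary iterative hard thresholding \cite{JLBB13,MM22} with fresh rows in each round. The rounds take place in the decoder. All rows are drawn in advance.

\begin{lemma}\label{lem:est}
Let $\calT$ be a non-empty family of sets of size at most $k$, where $k\ge1$, and let $D\ge k+\log|\calT|$. For a unit vector $\bbeta$, define $\phi\in[0,\pi/2]$ by $\cos\phi=\max_{T\in\calT}\|\bbeta_T\|$, and assume $\cos\phi>0$. A decoder that knows $\calT$ can achieve each of the following with probability $1-\eta$, using standard Gaussian rows.
\begin{enumerate}
\item[(a)] If $\sigma\le1$, then $CD$ rows give a unit vector with $\langle\hat\bbeta,\bbeta\rangle\ge\cos\phi-\eta$.
\item[(b)] If $\sigma=q=0$ and $\sin\phi\le\eta\theta/30$, then $CD/\theta$ rows give $\angle(\hat\bbeta,\bbeta)\le\theta$.
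\end{enumerate}
\end{lemma}

\begin{proof}
Both parts use a vector $\bv=\bu+\frac1n\sum_{i\le n}Y_i\bx_i$ with mean $\bbeta$, where the $\bx_i$ are the rows. We choose $\hat T\in\calT$ to maximize $\|\bv_T\|$ and normalize $\bv_{\hat T}$. (If it is zero, we take any coordinate vector.) Put $\xi=\max_{T\in\calT}\|(\bv-\bbeta)_T\|$.

Let $P$ project onto a plane containing $\bu$ and $\bbeta$. In both parts, $Y_i$ depends on $\bx_i$ only through $P\bx_i$, and $|Y_i|$ is independent of $\|P\bx_i\|$. Hence $\E\|P(\bv-\bbeta)\|^2\le2\E Y_1^2/n$. Given the $Y_i$, the remaining component of $\bv-\bbeta$ is distributed as $\frac1n(\sum_iY_i^2)^{1/2}P^\perp\bz$, with $\bz$ standard Gaussian. Two applications of Jensen's inequality give
\[
\E\max_T\|(P^\perp\bz)_T\|^2\le\E\max_T\|\bz_T\|^2\le4\log\sum_T\E e^{\|\bz_T\|^2/4}\le4D .
\]
It follows that
\begin{equation}\label{eq:dev}
\E\xi^2\le12\,D\,\E Y_1^2/n .
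\end{equation}

(a) Take $\bu=0$ and $Y_i=y_i/\mu$, where $\mu=(1-2q)\sqrt{2/(\pi(1+\sigma^2))}$. The output does not depend on $\mu$. It satisfies $\langle\hat\bbeta,\bbeta\rangle\ge\|\bv_{\hat T}\|-\xi\ge\cos\phi-2\xi$. Now apply \eqref{eq:dev} and Markov's inequality.

(b) Let $\bu$ be the current unit estimate, at angle $\psi$ from $\bbeta$. Take $Y_i=\sqrt{\pi/2}\,(y_i-\sign\langle\bx_i,\bu\rangle)$. The two signs differ with probability $\psi/\pi$, so $\E Y_1^2=2\psi$. If $T$ attains $\cos\phi$, then the choice of $\hat T$ gives
\[
\|\bbeta_{T\setminus\hat T}\|\le\|\bv_{T\setminus\hat T}\|+\xi\le\|\bv_{\hat T\setminus T}\|+\xi\le\sin\phi+2\xi .
\]
Hence $\|\bv_{\hat T}-\bbeta\|\le2\sin\phi+3\xi$. The new angle is at most $\pi$ times this distance. If round $t$ uses $n_t$ fresh rows, the successive angles therefore satisfy
\[
\E\psi_t\le2\pi\sin\phi+3\pi\sqrt{24D\,\E\psi_{t-1}/n_t}.
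\]
Start from any coordinate vector, take $n_t=\lceil C D2^t\rceil$, and stop at the first $t$ with $\pi2^{-t}\le\eta\theta$. Up to and including that round, $2\pi\sin\phi\le\pi2^{-t-1}$. Induction gives $\E\psi_t\le\pi2^{-t}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:noisy}}\label{sec:assemble}

Let $S=\supp\bbeta$. For a design from Lemma~\ref{lem:sketch}, call $T\in\M^\downarrow$ a \emph{candidate} if all its labels lie in $\Lambda$. The labels of coordinates outside $S$ are independent of $\Lambda$, and each falls in $\Lambda$ with probability at most $2^{-L}$. A candidate is determined by $T\cap S$ and by $T\setminus S\in\M^\downarrow$. Thus
\begin{equation}\label{eq:cand}
\E[\text{number of candidates}]\le2^sZ(L).
\end{equation}

We take $\alpha=\zeta^6$, which ensures $\zeta^{3\alpha}\ge1-\eta$. Call $j$ \emph{small} if $\sqrt s|\beta_j|<\zeta$, and \emph{heavy} if $\sqrt s|\beta_j|\ge\eta^{-1/\alpha}$. The small coordinates have total energy at most $\zeta^2$. Every other coordinate has $a_j\ge1-\eta$, and heavy coordinates have $a_j\ge1/\eta$.

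\paragraph{Case 1: $\sin^2\theta\ge5\eta$.} Let $\zeta=\eta^2$. Replace $L$ by $\max\{L,C\}$, which costs at most a constant multiple of $s$ rows and does not increase $Z(L)$. Use two independent designs from Lemma~\ref{lem:sketch}. The first has $(p,r)=(\cos^2\theta+5\eta,\,1)$ and the second has $(p,r)=(1,\eta)$. Together they have at most $(\cos^2\theta+O(\eta))sL/c_q$ rows.

Consider the coordinates that are heavy or are kept by the first design. Their energy has mean at least $\cos^2\theta+5\eta$. Its variance is at most $\eta^{-2/\alpha}/s$, which is at most $\eta^3$ when $s\ge C$. So this energy is at least $\cos^2\theta+4\eta$ with probability $1-\eta$.

Discard the small coordinates, losing energy at most $\eta$, and call the remaining ones \emph{targets}. Apply Lemma~\ref{lem:sketch} to the heavy targets in the second design, and to the other targets in the first. The targets whose labels are missed have expected energy $O(\eta^2)$. With probability $1-O(\eta)$, the targets that are found therefore have energy at least $\cos^2\theta+2\eta$.

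Let $\calT$ consist of the unions of one candidate from each design. On the event above, $\cos^2\phi\ge\cos^2\theta+2\eta$, and so $\cos\phi\ge\cos\theta+\eta$. By \eqref{eq:cand}, with probability $1-2\eta$ we have
\[
2s+\log|\calT|\le D:=2s+2\log\big(2^sZ(L)/\eta\big).
\]
The number $D$ is known in advance. Append $CD$ independent Gaussian rows, condition on $\calT$, and apply Lemma~\ref{lem:est}(a).

In this case $\zeta$ and $\alpha$ depend only on $\eta$, so the tolerated noise level $\delta$ is a constant. Taking $\eta\le\frac15\sin^2\theta$ proves Theorem~\ref{thm:noisy}.

\paragraph{Case 2: $\sin^2\theta<5\eta$, without noise.} Replace $L$ by $\max\{L,C/\theta\}$, which costs at most a constant multiple of $s/\theta$ rows. Use one design with $p=r=1$ and $\zeta=L^{-3}$. It has at most $(1+O(\eta))sL=(\cos^2\theta+O(\eta))sL$ rows.

The targets are now all coordinates that are not small, and $\calT$ is the family of candidates. The expected energy of the small and the missed coordinates is $O(\zeta)$. With probability $1-\eta$, we therefore have $\sin^2\phi=O(\zeta/\eta)$. This is at most $(\eta\theta/30)^2$, because $\zeta\le(\theta/C)^3$. Apply \eqref{eq:cand} and Lemma~\ref{lem:est}(b) with the same $D$. This completes the proof of Theorem~\ref{thm:upper}. \qed

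\subsection{Proof of Theorem~\ref{thm:graph}}

Let $N[U]$ be the set $U$ together with its neighbors, and put $\Gamma=\max_{T\in\M}|N[T]|$. Apply Lemma~\ref{lem:sketch} with
\[
p=r=1,\qquad L=\max\{\log_2(\Gamma/s),\,C/\theta\},\qquad\zeta=L^{-3}.
\]
Choose $\alpha\le\zeta^6$ so small that $(\sqrt s\beta_{\min})^\alpha\ge1-\eta$. Let $\calT$ consist of the $T\in\M$ in which at most $s/L$ vertices have labels outside $\Lambda$. By Markov's inequality, $S=\supp\bbeta$ belongs to $\calT$ with probability $1-O(L^{-2})$.

\paragraph{The family $\calT$ is small.} Put $\lambda=2^{-L}$. Labels outside $S$ are independent of $\Lambda$, so
\[
\prob(T\in\calT)\le2^s\lambda^{|T\setminus S|-s/L}=4^s\lambda^{|T\setminus S|}.
\]
We sum this bound by a standard percolation argument. To each $T\in\M$ assign a set $U\subseteq T$, consisting of $T\cap S$ and one vertex from each component of $T$. There are at most $2^s(ed/g)^g$ possible sets $U$.

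Fix $U$, declare its vertices open, and open every other vertex independently with probability $\lambda$. If $T$ is assigned to $U$, then the set reachable from $U$ through open vertices equals $T$ with probability at least
\[
\lambda^{|T\setminus U|}(1-\lambda)^\Gamma\ge\lambda^{|T\setminus S|}e^{-2s}.
\]
These events are disjoint for different $T$. Hence $\E|\calT|\le(8e^2)^s(ed/g)^g$. By Markov's inequality and Lemma~\ref{lem:est}(b) with $\phi=0$, a further $C(s+g\log(ed/g))/\theta$ rows complete the recovery.

\paragraph{The model is large.} It remains to prove that
\begin{equation}\label{eq:large}
(1-\eta)\,s\log_2(\Gamma/s)\le\log_2|\M|+Cs .
\end{equation}
We may assume $\Gamma\ge10s/\eta$. Take a support that attains $\Gamma$, and concatenate depth-first walks around spanning trees of its components. This gives a sequence of length at most $2s$. Cut it into at most $5/\eta$ segments of length at most $\eta s$.

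The vertex set $U$ of some segment satisfies $|N[U]|\ge\eta\Gamma/5$, and it induces at most $g$ components. Adding any $s-|U|$ vertices of $N[U]\setminus U$ to $U$ gives a member of $\M$. There are at least $\eta\Gamma/10$ vertices to choose from. Thus $|\M|\ge(\eta\Gamma/(10s))^{(1-\eta)s}$, which is \eqref{eq:large}. \qed

\subsection{Sample Complexity for Specific Sparsity Structures}

We first record the cell-counting bound (compare \cite{ABK17,JLBB13}):
\begin{equation}\label{eq:cells}
n^*(\M,\theta)\ge\frac{s-1}{4e\theta}\qquad\text{for } s\ge2 \text{ and }\theta\le1/20 .
\end{equation}
To see it, draw the signal uniformly from the unit sphere on one support. Put $n'=\max\{n,s-1\}$. The rows cut this sphere into at most $2(en'/(s-1))^{s-1}$ cells, and a cap of radius $\theta$ has measure at most $\theta^{s-1}$. Success with probability $1/2$ forces $n'\ge(s-1)/(4e\theta)$. This exceeds $s-1$, so $n'=n$.

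\paragraph{Proof of Corollary~\ref{cor:reg}.} For $L=\log_2(d/s)$ we have $Z(L)\le(1+s/d)^d\le e^s$ and $sL\le\log_2\binom ds$. Parts 1 and 2 follow from Theorems~\ref{thm:lower} and~\ref{thm:upper} and from \eqref{eq:cells}.

For part 3, run the proof in Section~\ref{sec:assemble} starting from $L=(1+\eta)\log_2(d/s)$. Once $L$ has been increased as in that proof, $2^L\ge L^3d/s$. A given coordinate therefore shares its label with another with probability at most $L^{-3}\le\zeta$.

Look up the listed labels in a sorted table, and retain those that belong to exactly one coordinate. This gives a single set of at most $4s$ coordinates, and each target is still missed with probability $O(\zeta)$. Apply Lemma~\ref{lem:est} to the family consisting of this set. The decoder reads only $O(s)$ entries of each Gaussian row, which gives the stated running time.

This argument does not use \eqref{eq:cand}. It therefore also applies when $S$ holds the $s$ largest non-zero entries and $\|\bbeta_{S^c}\|\le\delta$. We take $\delta^2\le\eta/2$ and discard $S^c$ together with the small coordinates.

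For part 4, let $\bgamma$ be any $(s-1)$-sparse unit vector in $\real^{d-1}$, and put $\bbeta=(\cos4\theta,\ \bgamma\sin4\theta)$. Since $\sin4\theta\ge2\theta$, recovering $\bbeta$ to angle $\theta$ recovers $\bgamma$ to angle $\pi/6$.

Given the first column of $\bX$, the signs are independent, with $\prob(y_i=1)=\Phi(X_{i1}\cot4\theta)$, where $\Phi$ is the normal distribution function. This law does not involve $\bgamma$. The binary entropy of $\Phi(x)$ is integrable over $\real$, so the conditional entropy of $\by$ is $O(n\theta)$. By Markov's inequality, with probability $3/4$ the word $\by$ lies in a set of $2^{O(n\theta)}$ words determined by the first column.

Sending its index in that set, with $\bX$ as the shared seed, is a general scheme for $\bgamma$ that succeeds with probability $1/4$. Theorem~\ref{thm:lower} gives $O(n\theta)+1\ge\frac12\log_2\binom{d-1}{s-1}-O(s)$, which proves the claim. \qed

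\paragraph{Proof of Corollary~\ref{cor:block}.} Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, let $\bbeta_c$ be block $c$ of the signal. Put $\gamma_c=\langle\bz_c,\bbeta_c\rangle$, where the $\bz_c$ are independent standard Gaussian vectors. A sign measurement of the $K$-sparse vector $\bgamma/\|\bgamma\|$ is also a sign measurement of $\bbeta$. Without noise, the rows can be rescaled to satisfy the normalization.

Apply the support-finding step of Corollary~\ref{cor:reg}(3) to $\bgamma/\|\bgamma\|$, with $(K,N)$ in place of $(s,d)$. In the analysis, use $\|\bbeta_c\|$ to define energy, small blocks and heavy blocks. Each block satisfies $|\gamma_c|/\|\bgamma\|\ge\zeta^2\|\bbeta_c\|$, except with probability $2\zeta$. Since $\zeta^{3\alpha}\ge1-\eta$, Lemma~\ref{lem:sketch} still shows that each target is missed with probability $O(\zeta)$.

The energy estimates of Section~\ref{sec:assemble} thus hold for a single set of at most $4K$ blocks. Lemma~\ref{lem:est} with $D=4KJ$ gives
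\[
n^*(\M,\theta)\le(\cos^2\theta+O(\eta))\log_2\binom NK+CKJ/\theta ,
\]
and the last term is negligible by assumption. \qed

\paragraph{Proof of Corollary~\ref{cor:wgm}.} A binary tree has at most $4^s$ rooted subtrees with $s$ vertices. Part 1 follows from Theorem~\ref{thm:upper} with $L=0$ and from \eqref{eq:cells}.

In the circulant graph, a tree of weight $w$ lies in an arc with at most $1+\rho w/2$ vertices. So each support lies in a union of $g$ arcs with at most $g+\rho B/2\le\Delta s$ vertices in total. Such a union consists of at most $2g$ intervals of $[d]$, so there are at most $(ed/g)^{4g}$ of them. Therefore
\[
Z(\log_2\Delta)\le(ed/g)^{4g}(1+1/\Delta)^{\Delta s}\le(ed/g)^{4g}e^s ,
\]
and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, start at the first vertex of each cycle and take $s/g-1$ forward steps, each of any length from $1$ to $\Delta$. These paths have total weight at most $B$, and they do not wrap around because $d>\Delta s$. Hence $|\M|\ge\Delta^{s-g}$. The hypothesis and $d/g\ge\Delta$ imply $g=o(s)$, so Theorem~\ref{thm:lower} finishes the proof. \qed

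\section{Concluding Remarks}\label{sec:end}

For regular sparsity, and for the block and circulant models in the ranges above, non-adaptive signs describe a signal as efficiently as any encoder can, to first order. In these cases the lower bounds of \cite{BH18} can be replaced by exact asymptotic formulas.

Our guarantees hold for each fixed signal with high probability. We do not claim that one matrix attains them for all signals at once. The constants are large, and the tolerated noise level $\delta$ is very small, although it does not depend on the dimensions. We have not determined the exact limit at an arbitrary fixed noise level, or the best constant in front of $s/\theta$. Finally, the factor $\cos^2\theta$ cannot be attained in every model: when $s=1$, all $\log_2d$ bits are needed to first order. It remains open to characterize the models for which Theorem~\ref{thm:lower} is attained by non-adaptive signs.

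\end{document}
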